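# The Number of Halfspaces Needed to Fit Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine asymptotically how many halfspaces, or equivalently position specific score matrices (PSSMs), are needed to cover all positive and no negative examples when the examples are random. Draw $n$ strings of length $l$ uniformly over a fixed alphabet of size $q$, and label each one positive independently with a fixed probability $p\in(0,1)$. If $n/l\to\infty$ and $\ln n=o(l)$, then with high probability the minimum number is

$$(1+o(1))\,\frac{2\,n\,h(p)}{(q-1)\,l\,\ln\ln(n/l)},$$

where $h$ is the entropy function in nats. Thus a union of $K$ halfspaces stores $(\frac12+o(1))\log_2\ln K$ random bits per weight when $K\to\infty$ and $\ln K=o(l)$. In the same range we also determine the number needed to cover any fixed fraction of the positive examples without false positives. The upper bounds are existence results.

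## 1 Introduction

A union of halfspaces is the simplest classifier for positive examples that have several different causes. In Bioinformatics it appears as a *mixture of PSSMs*. A PSSM assigns a score $f_i(a)$ to each letter $a\in\Sigma$ at each position $i$, and it accepts a string $x\in\Sigma^l$ if $\sum_i f_i(x_i)$ reaches a threshold. Akutsu and Ott [1] introduced the case $\tau=1$ of the following problem. They also studied its dual form, in which the number of classifiers is fixed and the number of true positives is maximized.

**Problem 1.**
Given $POS,NEG\subseteq\Sigma^l$ and $\tau\in(0,1]$, find the minimum number $K_\tau$ of PSSMs that together accept at least $\tau|POS|$ strings of $POS$ and no string of $NEG$.

They proved that $K_1$ cannot be approximated within a factor of $|POS|^{1-\epsilon}$ in polynomial time unless $ZPP=NP$. A second question arises as soon as a mixture has been found: how many PSSMs would have sufficed if the labels had been pure noise? Only a mixture smaller than this number is evidence of structure. In the language of neural networks, this asks for the *storage capacity* of a two-layer threshold network whose output gate is OR.

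We use the following *random model*. Fix $q=|\Sigma|\ge2$, $p\in(0,1)$ and $\tau\in(0,1]$. The examples $x^1,\dots,x^n$ are independent uniform strings of length $l$. Each is positive with probability $p$ and negative otherwise, independently of everything else. We let

$$d=(q-1)l,\qquad L=\ln(n/l),\qquad h(y)=-y\ln y-(1-y)\ln(1-y).$$

**Theorem 1.**
In the random model, suppose that $n/l\to\infty$ and $\ln n=o(l)$. Then, with probability tending to 1,

$$K_\tau=(1+o(1))\,\frac{2n}{d\ln L}\,\bigl(h(\tau p)-p\,h(\tau)\bigr).$$

In particular, $K_1=(1+o(1))\,2n\,h(p)/(d\ln L)$.

Solving for $n$ gives the capacity.

**Corollary 1.**
Let $K\to\infty$, $\ln K=o(l)$ and $n=\lfloor\alpha Kd\ln\ln K/(2h(p))\rfloor$ for a constant $\alpha>0$. With probability tending to 1, some mixture of $K$ PSSMs fits all examples of the random model if $\alpha<1$, and none does if $\alpha>1$.

For a single halfspace the capacity goes back to Cover [7]; see Xie [19] for recent results on binary strings. For $K$ halfspaces, counting gives an upper bound of $O(\log K)$ bits per weight [5, 14]. This order is attained by specially constructed point sets [8]. In the random model, counting yields $K_1=\Omega(n/(lL))$, and the neighborliness of random polytopes [6] yields $K_1=O(nL/l)$. We know of no earlier result that closes this gap of $L^2$.

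For majority and parity output gates, the non-rigorous replica method predicts capacities of order $\sqrt{\ln K}$ and $\ln K$ [4, 15]. Completely labeled cubes form a different regime [11, 21], which Theorem 1 does not cover. Learning a planted union is also a different problem; see [2].

Theorem 1 says that there are about $L^{d/2}$ essentially different halfspaces of the relevant size, and that all of this freedom can be used to store labels. Similar quantities appear in lower bounds on the number of facets of random 0/1 polytopes [3, 10]. Section 3 proves the lower bound by compressing every small halfspace, whatever its weights are. Sections 4 and 5 prove the upper bound. There we plant random halfspaces one at a time, changing only a few labels at each step, and then perturb the halfspaces to remove all false positives.

The planting step combines soft covering [9], sequential coupling [13] and a truncated second moment of the kind used in [17]. The proof does not give a polynomial time algorithm that attains the bound.

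## 2 Preliminaries

Map the letters to the vertices $\phi(a)\in\mathbb R^{q-1}$ of a regular simplex centered at the origin, with $|\phi(a)|^2=q-1$. We identify a string $x$ with $(\phi(x_1),\dots,\phi(x_l))\in\mathbb R^d$. Then $|x|^2=d$, and a uniform string has mean zero and identity covariance.

Every function on $\Sigma$ is affine in $\phi$. Hence the sets accepted by PSSMs are exactly the halfspaces $\{x:w\cdot x\ge T\}$, where $w=(w_1,\dots,w_l)$ and $w_i\in\mathbb R^{q-1}$. A common threshold, as required in [1], is obtained by adding constants to the scores.

For $A\subseteq\Sigma^l$, let $\mathrm{vol}(A)=|A|/q^l$. A set is *clean* if it contains no negative example. Its *trace* on a list of points is the sublist that it contains. We use Sauer's lemma in the following form: if $(w,T)$ ranges over a linear space of dimension $v$, then the halfspaces have at most $(eN/v)^v$ traces on $N\ge v$ points.

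Hereafter we assume the hypotheses of Theorem 1 and let

$$b=1-p,\qquad B=\tfrac d2\ln L,\qquad J=h(\tau p)-p\,h(\tau)=\int_{p-\tau p}^{p}\ln(1+b/a)\,da .$$

Thus we must prove $K_\tau=(J+o(1))n/B$. The hypotheses give $L\to\infty$, $L=o(l)$ and $l=o(B)$. They also give $L\ln l=o(B)$, as is seen by treating $L\le\sqrt l$ and $L>\sqrt l$ separately.

We fix a small $\epsilon>0$. The letters $c,C$ denote positive constants that may depend on $q,p,\tau,\epsilon$ and may change from line to line. Inequalities are asserted for large $L$, and *w.h.p.* means with probability tending to 1.

The next proposition is essentially due to Candès and Tao [6].

**Proposition 1.**
W.h.p. the following holds with $m=\lfloor cl/L\rfloor$. For every $F\subseteq\{1,\dots,n\}$ with $|F|\le m$ and every $v\in\mathbb R^F$, there is $\Delta\in\mathbb R^d$ such that $\Delta\cdot x^j=v_j$ for $j\in F$ and $|\Delta\cdot x^j|\le |v|/(2\sqrt m)$ for $j\notin F$.

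(Proof)
Let $M$ be the matrix with columns $x^j/\sqrt d$. The $x^j$ are independent isotropic subgaussian vectors of norm $\sqrt d$. For such a matrix, [18, Theorem 5.65] states that if $d\ge Ck\ln(en/k)$, then with probability $1-2e^{-cd}$ every $k$-sparse $z$ satisfies $\frac34|z|^2\le|Mz|^2\le\frac54|z|^2$. We apply this with $k=3m$.

Let $Mz=0$. Split the coordinates outside $F$, in decreasing order of $|z_j|$, into groups $F_1,F_2,\dots$ of size $m$. Let $y=z_{F\cup F_1}$. Then

$$\tfrac34|y|^2\le|My|^2=-\sum_{i\ge2}My\cdot Mz_{F_i}\le\tfrac14|y|\sum_{i\ge2}|z_{F_i}|\le\frac{|y|\,\|z_{F^c}\|_1}{4\sqrt m}.$$

Hence $|v\cdot z_F|\le|v|\,\|z_{F^c}\|_1/(2\sqrt m)$ for all $z\in\ker M$. By linear programming duality, $\Delta$ exists. □

Taking $v=(1,\dots,1)$, we see that any $m$ examples can be cut off from all the others by one halfspace, which linear programming finds. Together with Theorem 1, this gives an average-case contrast to the hardness result of [1].

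**Corollary 2.**
Under the hypotheses of Theorem 1, a polynomial time algorithm solves Problem 1 within a factor of $O(L\ln L)$ w.h.p.

## 3 The Lower Bound

In this section we let $\lambda=l(\ln L)^2$ and $\mu_0=\lambda/n$. Note that $B=o(\lambda)$ and $\mu_0\ge e^{-L}$.

We first find a scale on which the volume of a halfspace grows at most exponentially as its threshold is lowered. The normalization is in the spirit of [16], and related inequalities appear in [12].

**Proposition 2.**
There is a constant $A=A(q)$ with the following property. If $\sum_i\min(|w_i|^2,1)=AL$ and $\mathrm{vol}\{w\cdot x\ge T\}\le\mu_0$, then $\mathrm{vol}\{w\cdot x\ge T-z\}\le Ce^{Cz}\mu_0$ for all $z\ge0$.

(Proof)
Group the positions greedily into at least $AL/3$ disjoint blocks, each with $\sum|w_i|^2\ge1$. The contribution $Y$ of a block to $w\cdot x$ has mean zero and variance $\sigma^2\ge1$, and $\mathbb EY^4\le(3+q)\sigma^4$. By the Paley–Zygmund inequality, $\Pr[Y\le0]\ge c_0$ and $\Pr[Y\ge c_0]\ge c_0$ for some $c_0=c_0(q)\in(0,1)$.

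Choose $A$ large. By the Chernoff bound, outside a set of volume $e^{-2L}$, at least a $c_0/2$ fraction of the blocks have $Y\le0$. Now choose a block at random and resample its letters. This preserves the uniform distribution. For every string outside the exceptional set, it raises the score by at least $c_0$ with probability at least $c_0^2/2$.

Thus $g(t)=\mathrm{vol}\{w\cdot x\ge t\}$ satisfies $g(t-c_0)\le(2/c_0^2)g(t)+e^{-2L}$ for all $t$. Iterating this inequality proves the claim. □

Let $\eta\le1$ be a small constant depending on $\epsilon$. A *pattern* is a pair $(I,u)$, where $I$ is a set of at most $AL$ positions and $u\in(\eta/\sqrt d)\mathbb Z^d$ satisfies $|u|\le\sqrt{AL}+1$. Comparing volumes, the number of patterns is at most

$$2^l(C\sqrt L)^d=e^{(1+o(1))B}.$$

A halfspace *has pattern* $(I,u)$ if it has a weight vector that agrees with $u$ outside $I$. Its weights on $I$ and its threshold are arbitrary. Let $\mathcal G$ be the family of nonempty halfspaces of volume at most $C_1\mu_0$ that have some pattern, where $C_1$ is a large constant.

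**Proposition 3.**
For every halfspace $H$ with $\mathrm{vol}(H)\le\mu_0$ and every nonempty list $S$ of points in $H$, some $G\in\mathcal G$ contains at least $(1-\epsilon)|S|$ points of $S$.

(Proof)
Write $H=\{w\cdot x\ge T\}$. After a perturbation that does not change $H$, all $w_i$ are nonzero. Since $AL<l$, we can scale $w$ as in Proposition 2. Let $I=\{i:|w_i|>1\}$, so that $|I|\le AL$.

Round every coordinate outside $I$ to one of the two nearest multiples of $\eta/\sqrt d$, independently and without bias. Call the result $\hat w$. Then $G=\{\hat w\cdot x\ge T-1\}$ has a pattern.

For each fixed $x$, Hoeffding's inequality gives $\Pr[|(\hat w-w)\cdot x|>z]\le2e^{-2z^2/\eta^2}$. Hence $\mathbb E|S\setminus G|\le\epsilon|S|/3$ for small $\eta$. By Proposition 2,

$$\mathbb E\,\mathrm{vol}(G)\le C\mu_0+\sum_{z=0}^\infty Ce^{C(z+2)}\mu_0\,e^{-2z^2/\eta^2}\le C_1\mu_0/3 .$$

By Markov's inequality, some rounding satisfies both requirements. □

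The weights on $I$ may be arbitrarily large and cannot be rounded in this way. We control them with a cruder argument.

**Proposition 4.**
For each pattern there are $e^{o(B)}$ sets, each of volume at most $Cl^2\mu_0$, such that every $G\in\mathcal G$ with this pattern lies in one of them.

(Proof)
Let $w$ be the weight vector of $G$. Let $P_\beta=\prod_iP_{\beta,i}$ be the product distribution proportional to $e^{\beta w\cdot x}$. By continuity, $P_\beta(G)=1/2$ for some $\beta>0$. Put $\ell(x)=q^lP_\beta(x)$ and $t=\min_G\ell$. Then $\ell<t$ outside $G$.

Draw $x,y$ independently from $P_\beta$, and turn $x$ into $y$ one position at a time. With probability $1/4$ this path starts in $G$ and ends outside it. Hence there is a position $i$ such that, with probability at least $1/(4l)$, the $i$-th step goes from a point $z\in G$ to a point $z'\notin G$.

The probability that $P_{\beta,i}(y_i)<1/(8ql)$ is at most $1/(8l)$. If this does not happen, then $\ell(z)\le8ql\,\ell(z')$. Since $z$ has law $P_\beta$, we obtain $P_\beta(G\cap\{\ell\le8qlt\})\ge1/(8l)$. Therefore $\mathrm{vol}(G)\ge1/(64ql^2t)$, which gives

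$$t\ge t_0:=1/(64ql^2C_1\mu_0).$$

Round each $P_{\beta,i}(a)$ up to a multiple of $1/(ql)$. The resulting product measure $\hat P$ dominates $P_\beta$ and has total mass at most $e$. So $G\subseteq\{x:q^l\hat P(x)\ge t_0\}$, and this set has volume at most $e/t_0$.

It remains to count the measures $\hat P$. There are at most $(ql)^{q|I|}$ choices on $I$. Outside $I$, each $P_{\beta,i}(a)$ is a log-concave function of $\beta$ that depends only on $u$, so its rounded value changes $O(l)$ times. Thus there are $O(l^2)$ choices outside $I$. The total is $e^{O(L\ln l)}=e^{o(B)}$. □

**Proposition 5.**
On $N\le2n$ independent uniform points, w.h.p. the sets $G\cap H$, where $G\in\mathcal G$ and $H$ is any halfspace, have at most $e^{(1+o(1))B}$ traces.

(Proof)
First take $4n$ points. The $e^{(1+o(1))B}$ sets from Proposition 4 each contain at most $l^4$ of them w.h.p., by the Chernoff bound. Inside such a set, the halfspaces with a given pattern have $l^{O(L)}=e^{o(B)}$ traces by Sauer's lemma. Hence $\mathcal G$ has $e^{(1+o(1))B}$ traces on these points.

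Next we show that w.h.p. every $G\in\mathcal G$ contains fewer than $16C_1\lambda$ of the first $2n$ points. If some $G$ contains more, then with probability at least $1/2$ it contains at most $4C_1\lambda$ of the last $2n$ points. Swap the $j$-th points of the two halves at random, independently for each $j$. A fixed trace is this unbalanced with probability at most $e^{-c\lambda}$. Since $B=o(\lambda)$, a union bound over the traces applies.

Finally, on $16C_1\lambda$ points, halfspaces have at most $(C\ln^2L)^{d+1}=e^{o(B)}$ traces. □

**Theorem 2.**
Under the hypotheses of Theorem 1, for every fixed $\delta>0$, w.h.p. $K_\tau\ge(J-\delta)n/B$.

(Proof)
First we show that w.h.p. every clean halfspace has volume at most $\mu_0$. Otherwise, by breaking ties and raising the threshold, we get a clean halfspace with volume in $[\mu_0/2,\mu_0]$. Draw $n$ further uniform points. With probability at least $1/2$, this halfspace contains $\lambda/4$ of them. By Proposition 3, one of the traces counted in Proposition 5 for the $2n$ points then has size at least $\lambda/8$ and contains no negative example.

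Pair the $j$-th example with the $j$-th new point, and condition on the unordered pairs. A fixed trace of this size meets at least $\lambda/16$ pairs. It therefore contains no negative example with probability at most $(1-b/2)^{\lambda/16}$. A union bound proves the claim.

Let $\mathcal S$ be the family of traces from Proposition 5 on the $n$ examples. It does not depend on the labels. By Proposition 3, the trace $S$ of any clean halfspace contains some $S'\in\mathcal S$ with $|S'|\ge(1-\epsilon)|S|$. A fixed $S'$ is entirely positive with probability $p^{|S'|}$. So w.h.p. every such $S'$ has size at most $2B/\ln(1/p)$, and hence $|S|\le4B/\ln(1/p)$.

Suppose that $K=\lfloor(J-\delta)n/B\rfloor$ clean halfspaces cover $\tau|POS|$ examples. Condition on the points and on $|POS|=(p+o(1))n$. Then some union $U$ of $K$ members of $\mathcal S$ is entirely positive and has size at least $sn$. Here $s=\tau p-C_0\epsilon$, and $C_0$ depends only on $p$. A fixed set of this size is entirely positive with probability at most

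$$\prod_{i<sn}\frac{|POS|-i}{n-i}=\exp\Bigl(-n\int_{p-s}^p\ln(1+b/a)\,da+o(n)\Bigr)\le e^{-(J-\delta/2)n},$$

provided that $\epsilon$ is small. There are only $|\mathcal S|^K\le e^{(J-\delta+o(1))n}$ choices of $U$. □

## 4 Random Halfspaces of Small Volume

Call $\mu$ *admissible* if it is a multiple of $q^{-l}$ and $cl\le n\mu\le Cl\ln L$. Choose $w_1,\dots,w_l$ independently and uniformly from $\{y\in\mathbb R^{q-1}:1/2\le|y|\le1\}$. Almost surely all scores $w\cdot x$ are distinct. A *random halfspace of volume $\mu$* is the set $H$ of the $\mu q^l$ strings with the highest scores.

Permutations of the letters at a position act orthogonally on $\mathbb R^{q-1}$. Hence, by symmetry,

$$\Pr[x\in H]=\mu\quad\text{for every string }x. \tag{1}$$

**Proposition 6.**
A random halfspace of admissible volume $\mu$ can be written as $H=\{\theta\cdot x\ge T\}$, where $\theta=\beta w$, $\beta=\Theta(\sqrt{L/l})$ and $T/|\theta|=\Theta(\sqrt L)$, so that

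$$\mathbb E_x\,e^{\theta\cdot x-T}\le C\sqrt L\,\mu, \tag{2}$$

$$\mathrm{vol}\{T\le\theta\cdot x\le T+z\}\le C\mu\bigl(z+\sqrt{L/l}\bigr)\quad(z>0). \tag{3}$$

(Proof)
Let $Y=w\cdot x$ and $\psi(\theta)=\ln\mathbb E_xe^{\theta\cdot x}$. For $\beta=o(1)$, let $P_\beta$ be the distribution with density $e^{\beta Y-\psi(\beta w)}$. Under $P_\beta$, the variable $Y$ is a sum of independent bounded terms, with variance $\Theta(l)$ and mean $y(\beta)=\Theta(\beta l)$.

By the Berry–Esseen theorem, an interval of length $z$ has $P_\beta$-probability at most $C(z+1)/\sqrt l$. If also $\beta\sqrt l\to\infty$, the interval $[y(\beta),y(\beta)+1/\beta]$ has $P_\beta$-probability at least $c/(\beta\sqrt l)$. Changing measure back,

$$\mathrm{vol}\{Y\ge y(\beta)\}\ge\frac{c}{\beta\sqrt l}\,e^{\psi(\beta w)-\beta y(\beta)}. \tag{4}$$

Let $y^*$ be the least score in $H$. We have $\mu=e^{-(1+o(1))L}$, so Hoeffding's inequality gives $y^*\le C\sqrt{Ll}$. Since $\psi\ge0$, applying (4) with $\beta$ a small multiple of $\sqrt{L/l}$ gives $y^*\ge c\sqrt{Ll}$.

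Hence $y(\beta)=y^*$ for some $\beta=\Theta(\sqrt{L/l})$. Put $T=\beta y^*$. Now (4) gives (2). Combining (2) with the upper bound on the $P_\beta$-probability of an interval gives (3). □

We let

$$\rho=L^{\epsilon/4},\qquad \xi=e^{-\rho}.$$

Note that $\xi$ is smaller than every fixed power of $1/L$, whereas every fixed power of $\xi$ is larger than $e^{-L/2}$. Two halfspaces, represented as in Proposition 6, are *near* if $|\theta-\theta'|\le\rho$, and *far* otherwise.

**Proposition 7.**
Let $H,H'$ be independent random halfspaces of admissible volumes $\mu,\mu'$. Let $\varrho$ be the cosine of the angle between $\theta$ and $\theta'$.

(i) For every value of $H'$, the pair is near with probability at most $e^{-(1-\epsilon/2-o(1))B}$.

(ii) If the pair is far, then $\mathrm{vol}(H\cap H')\le\xi^{30}\mu$.

(iii) $\Pr[|\varrho|>\xi]\le2e^{-\xi^2l/8}$.

(iv) If $\xi\ge l^{-1/10}$, $\mu=\mu'$ and $|\varrho|\le\xi$, then $\mathrm{vol}(H\cap H')\le(1+\xi L^2)\mu^2$.

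(Proof)
(i) For a near pair, $w$ lies within distance $C\rho\sqrt{l/L}$ of the line spanned by $\theta'$. Moreover $|w|\le\sqrt l$, and the density of $w$ is at most $C^d$. The volume of this tube shows that the probability is at most $(C\rho/\sqrt L)^{d-1}$.

(ii) All $|\theta_i|$ and $|\theta_i'|$ are $o(1)$. So the Hessian of $\psi$ is at least half the identity on the segment from $\theta$ to $\theta'$. Using (2),

$$\mathrm{vol}(H\cap H')\le e^{\psi((\theta+\theta')/2)-(T+T')/2}\le C\sqrt{L\mu\mu'}\;e^{-|\theta-\theta'|^2/16}.$$

Since $\mu'\le C\mu\ln L$ and $\rho\to\infty$, the claim follows.

(iii) This is Hoeffding's inequality for $\sum_iw_i\cdot\theta_i'/|\theta'|$, together with $|w|\ge\sqrt l/2$.

(iv) We use Zaitsev's theorem [20]. Let $S$ be a sum of independent centered vectors in $\mathbb R^2$, each of norm at most $\kappa$, and let $\Gamma$ be the centered Gaussian vector with the same covariance. Then

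$$\Pr[S\in D]\le\Pr[\Gamma\in D^s]+Ce^{-cs/\kappa}$$

for every Borel set $D$ and its $s$-neighborhood $D^s$. The same holds with $S$ and $\Gamma$ exchanged.

Apply this to $S=(\theta\cdot x/|\theta|,\ \theta'\cdot x/|\theta'|)$, with $\kappa=C/\sqrt l$ and $s=l^{-1/4}\le\xi$. Here $L\le(\ln l)^{4/\epsilon}$, so the error term is at most $\xi\mu^2$.

Let $t=T/|\theta|$ and $t'=T'/|\theta'|$, and let $\bar\Phi$ be the Gaussian tail function. The theorem shows that $\bar\Phi(t+s)$ and $\bar\Phi(t'+s)$ are at most $(1+\xi)\mu$. Write $\Gamma_2=\varrho\Gamma_1+\sqrt{1-\varrho^2}\,\Gamma'$ with $\Gamma'$ independent of $\Gamma_1$, and separate the event $\Gamma_1>L$. This gives

$$\mathrm{vol}(H\cap H')\le\bar\Phi(t-s)\,\bar\Phi(t'-s-\xi L)+e^{-L^2/2}+\xi\mu^2 .$$

Since $t,t'=\Theta(\sqrt L)$, the right-hand side is at most $(1+O(\xi L^{3/2}))\mu^2$. □

## 5 The Upper Bound

We choose volumes $\mu_1,\mu_2,\dots$ as follows. Let

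$$R_k=\prod_{i\le k}(1-\mu_i),\qquad a_k=R_k-b,\qquad\gamma_k=b/R_k,$$

so that $R_0=1$ and $a_0=p$. Let $\mu_k$ be the largest multiple of $q^{-l}$ such that

$$n\mu_kR_{k-1}\ln(R_{k-1}/a_{k-1})\le(1-3\epsilon)B. \tag{5}$$

We stop at the first index $K$ with $a_K\le\max(p-\tau p,\,L^{-3})$.

The logarithm in (5) lies between $\ln(1/p)$ and $3\ln L$, so all $\mu_k$ are admissible. We also have $1-\gamma_k\ge L^{-3}/2$ for $k\le K$, and $\sum_k\mu_k\le\ln(1/b)$. Since $a_{k-1}-a_k=\mu_kR_{k-1}$, summing (5), which is tight up to rounding, gives

$$(1-3\epsilon-o(1))\frac{KB}n\le\sum_{k\le K}(a_{k-1}-a_k)\ln(1+b/a_{k-1})\le J+o(1). \tag{6}$$

Let $H_1,\dots,H_K$ be independent random halfspaces with these volumes, independent of the points $x^j$. Let $W_k$ be the complement of $H_1\cup\dots\cup H_k$. In *model $k$*, the labels are conditionally independent given the points and $H_1,\dots,H_k$. Example $j$ is negative with probability $\gamma_k$ if $x^j\in W_k$, and it is positive otherwise. Model 0 is our random model, and in model $K$ all the $H_k$ are clean.

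**Proposition 8.**
The ratio $\mathrm{vol}(H_k\cap W_{k-1})/\mu_k$ has mean $R_{k-1}$, and $\mathrm{vol}(W_K)$ has mean $R_K$. Both have variance at most $C\xi^{30}$.

(Proof)
The means follow from (1). Put $r_i(x,y)=\Pr[x,y\in H_i]\le\mu_i$. Then

$$\Pr[x,y\in W_{k-1}]=\prod_{i<k}(1-2\mu_i+r_i)\le R_{k-1}^2+C\sum_{i<k}r_i(x,y).$$

Fix $H_k$. The average of $r_i$ over $x,y\in H_k$ is $\mathbb E(\mathrm{vol}(H_i\cap H_k)/\mu_k)^2$. By (1) and Proposition 7(i),(ii), this is at most $\xi^{30}\mu_i+e^{-B/2}$. Summing over $i$, and using $K\le Ce^L$, gives the first variance bound.

For the second bound, apply the same inequality to $W_K$ and average over all $x,y$. The average of $r_i$ is then $\mu_i^2$. □

The next proposition is the main step. It says that one more halfspace can be planted while changing far fewer labels than the halfspace contains.

**Proposition 9.**
For $1\le k\le K$, models $k-1$ and $k$ can be coupled so that they share the points and $H_1,\dots,H_{k-1}$, and their labels differ at no more than $n\mu_kL^{-30}$ examples in expectation.

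(Proof)
Write $H=H_k$, $\mu=\mu_k$ and $W=W_{k-1}$. We generate the examples one at a time. Let $\mathcal D$ consist of $H_1,\dots,H_{k-1}$ and the first $j-1$ labeled examples. Let $\pi(x)=\Pr[x\in H\mid\mathcal D]$ in model $k$.

Given the past, a new point $x\in W$ is negative with probability $\gamma_k(1-\pi(x))$ in model $k$. In model $k-1$ this probability is $\gamma_{k-1}=\gamma_k(1-\mu)$. Points outside $W$ are positive in both models. We use the same new point in both models and couple its two labels optimally. It therefore suffices to show, for each $j$, that in model $k$

$$\mathbb E\,\mathbb E_x|\pi(x)-\mu|\le L^{-30}\mu. \tag{7}$$

Let $P$ refer to model $k$ and $Q$ to model $k-1$. Let $\Lambda_H$ be the likelihood ratio of $\mathcal D$ under $P$ given $H$, relative to $Q$. Put $Z=\mathbb E_H\Lambda_H$. Then $\mathcal D$ has density $Z$ under $P$, and $\pi(x)=\mathbb E_H[\Lambda_H1_H(x)]/Z$.

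*Step 1: a bound on $\Lambda_H$.* Each example in $H\cap W$ contributes the factor $R_{k-1}/a_{k-1}$. By Proposition 8 and the Chernoff bound, there are at most $(1+\epsilon)n\mu R_{k-1}$ such examples, except with probability $C\xi^{30}+e^{-cl}$.

The product of the other factors has $P$-expectation at most $(1+CL^3\mu^2)^n\le e^l$. So it exceeds $e^{\epsilon B/2}$ with probability at most $e^{-l}$. By (5),

$$P\bigl(\Lambda_H>e^{(1-\epsilon)B}\bigr)\le\xi^{10}. \tag{8}$$

*Step 2: far pairs.* For a single example, the expectation under $Q$ of the product of the likelihood ratios for $H$ and $H'$ is

$$1+\frac{\gamma_k^2}{\gamma_{k-1}(1-\gamma_{k-1})}\,\mathbb E_x\bigl[1_W(\mu-1_H)(\mu-1_{H'})\bigr]\le1+CL^3\bigl(\mu^2+\mathrm{vol}(H\cap H')\bigr).$$

By Proposition 7(ii), every far pair therefore satisfies

$$\mathbb E_Q[\Lambda_H\Lambda_{H'}]\le e^{l\xi^{20}}. \tag{9}$$

*Step 3: truncation.* Let $z_0=\xi$ if $\xi\ge l^{-1/10}$ (Case 1), and let $z_0=1-\xi$ otherwise (Case 2). Let $E_H$ be the event that $\Lambda_H\le e^{(1-\epsilon)B}$ and $Z\ge z_0$. Put

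$$\tilde\pi(x)=\mathbb E_H[\Lambda_H1_{E_H}1_H(x)]/Z\le\pi(x).$$

Then $\mathbb E_P\mathbb E_x\tilde\pi=\mu P(E_H)$. With $H'$ an independent copy of $H$,

$$\mathbb E_P\mathbb E_x\tilde\pi^2=\mathbb E_Q\,\mathbb E_{H,H'}\bigl[\Lambda_H\Lambda_{H'}1_{E_H}1_{E_{H'}}\mathrm{vol}(H\cap H')/Z\bigr]. \tag{10}$$

Since $\mathbb E_Q\Lambda_{H'}=1$, Proposition 7(i) shows that near pairs contribute at most $\xi^{-1}e^{(1-\epsilon)B}\Pr[\text{near}]\le e^{-\epsilon B/3}\le\xi\mu^2$ to (10).

*Case 1.* We have $P(Z<\xi)=\mathbb E_Q[Z1_{Z<\xi}]\le\xi$. By (9) and Proposition 7(iii), far pairs with $|\varrho|>\xi$ contribute at most

$$2\xi^{-1}e^{l\xi^{20}-l\xi^2/8}\le\xi\mu^2.$$

The last inequality holds because $l\xi^2\ge l^{4/5}$ while $L\le(\ln l)^{4/\epsilon}$. By Proposition 7(iv), the remaining pairs contribute at most $(1+\xi L^2)\mu^2\,\mathbb E_QZ=(1+\xi L^2)\mu^2$.

*Case 2.* Here $l\xi^{20}\le\xi^{10}$. Let $\tilde Z\le Z$ be the part of $\mathbb E_H\Lambda_H$ on which $\Lambda_H\le e^{(1-\epsilon)B}$. By (8), $\mathbb E_Q\tilde Z\ge1-\xi^{10}$. By (9) and the estimate for near pairs, $\mathbb E_Q\tilde Z^2\le1+3\xi^{10}$. Hence

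$$P(Z<1-\xi)\le Q(\tilde Z<1-\xi)\le5\xi^8.$$

By (1), $\mathbb E\,\mathrm{vol}(H\cap H')=\mu^2$. So far pairs contribute at most $(1-\xi)^{-1}e^{\xi^{10}}\mu^2$ to (10).

In both cases, $P(E_H)\ge1-2\xi$ and (10) is at most $(1+2\xi L^2)\mu^2$. Therefore $\mathbb E(\tilde\pi-\mu)^2\le3\xi L^2\mu^2$ and $\mathbb E(\pi-\tilde\pi)\le2\xi\mu$. These two bounds imply (7). □

The following procedure summarizes the construction.

ALGORITHM 1
&emsp;Start from the given labeled examples, which follow model 0;
&emsp;**for** $k=1$ **to** $K$ **do** sample the labels of model $k$, and then $H_k$, conditionally on the current data, using the coupling of Proposition 9;
&emsp;Discard each $H_k$ that is too costly to repair;
&emsp;Perturb the other $H_k$ so that they are clean for the original labels;
&emsp;Cover further positive examples in groups of $m$ until the target is reached;

**Theorem 3.**
Under the hypotheses of Theorem 1, for every fixed small $\epsilon>0$, w.h.p. $K_\tau\le(J+o(1))\,n/((1-3\epsilon)B)$.

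(Proof)
After the loop of Algorithm 1, the points, the halfspaces and the current labels follow model $K$. In particular, the halfspaces are independent of the points. The expected number of examples whose current label differs from the original one is at most $CnL^{-30}$.

Let $F_k$ be the set of originally negative examples in $H_k$. All of them have changed their labels. By (1), the number of halfspaces containing a given example has bounded second moment. So the Cauchy–Schwarz inequality gives

$$\mathbb E\sum_k|F_k|\le CnL^{-15}.$$

Write $H_k=\{\theta\cdot x\ge T\}$, and call $\theta\cdot x-T$ the *depth* of $x$. Let $D_k$ be the sum of the squared depths of the examples whose depth exceeds $L$. For $z>L$ we have $z^2\le Ce^{z-L/2}$. Hence (2) gives $\mathbb ED_k\le Cn\mu_k\sqrt L\,e^{-L/2}$.

We discard $H_k$ if $|F_k|>lL^{-10}$ or $D_k>lL^{-10}$. The expected number of discarded halfspaces is $O(nL^{-5}/l)$. The number of examples in $H_k$ is binomial with mean $n\mu_k\in[cl,Cl\ln L]$. So the discarded halfspaces contain $O(nL^{-4})$ examples in expectation.

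Assume now the conclusion of Proposition 1. Consider a remaining $H_k$ with $F_k\ne\emptyset$. Such a halfspace can exist only if $l\ge L^{10}$. Apply Proposition 1 to $F_k$, taking $v_j$ to be minus the depth of $x^j$. Since $|v|^2\le2lL^{-8}$, the vector $\Delta$ changes the score of every other example by at most $CL^{-7/2}<L^{-3}$.

Replace $H_k$ by $\{(\theta+\Delta)\cdot x\ge T+L^{-3}\}$. This halfspace excludes $F_k$ and all examples outside $H_k$, so it is clean. It retains every other example of depth at least $2L^{-3}$. By (3) and $l\ge L^{10}$, the expected number of examples with depth in $[0,2L^{-3}]$ is $O(n\mu_kL^{-3})$.

By Proposition 8, w.h.p. the original union $\bigcup_kH_k$ contains at least

$$n(1-R_K-L^{-3})\ge n(\tau p-2L^{-3})$$

examples. By the estimates above and Markov's inequality, w.h.p. all but $nL^{-2}$ of them are originally positive and remain covered. Also $|POS|\le n(p+L^{-2})$ w.h.p.

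Thus at most $3nL^{-2}$ further positive examples must be covered. By Proposition 1, this takes at most $\lceil3nL^{-2}/m\rceil=o(n/B)$ additional clean halfspaces. The theorem now follows from (6). □

Since $\delta$ and $\epsilon$ are arbitrary, Theorems 2 and 3 prove Theorem 1.
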